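# Clearing the Market with Approximate Demand: Bicriterion Walrasian Equilibria beyond Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Thomas and Weinberg call a bundle *$(c,d)$-competitive* if it gives its buyer a $c$-fraction of the best utility available at prices inflated by $1/d$. They show that one buyer can find such a bundle even when demand queries are hard. We ask whether all buyers can receive such bundles at once, at item prices that clear the market.

For monotone submodular buyers, such a *$(c,d)$-equilibrium* exists whenever $d\le c/\ln\frac1{1-c}$. For fixed $(c,d)$ strictly below this curve, it can be found in randomized polynomial time with value queries. Strictly above the curve, exponentially many value queries are needed. The same curve is the known threshold for a single buyer facing given prices.

As $c\to1$, the price inflation needed for existence is $\Theta(\log\frac1{1-c})$ for submodular buyers, but $\Theta(\frac1{1-c})$ for XOS buyers. For subadditive buyers with polynomially many value queries, the market and the single buyer again have the same threshold, $cd=\Theta(\log m/m)$ for $m$ items, provided $c\log m$ and $d$ are below a small constant.

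## 1 Introduction

Item prices face two obstacles in combinatorial markets. The first is computational: a submodular buyer may be unable to find her favorite bundle. The second is economic: even if every buyer can, there may be no prices at which their favorite bundles partition the items. Such Walrasian equilibria exist for gross substitutes [KC82], but for no larger class containing the unit-demand valuations [GS99].

Cai, Thomas and Weinberg [CTW20] address the first obstacle. They ask only for a set $S$ with
$$v(S)-p(S)\ \ge\ c\cdot\max_T\{v(T)-p(T)/d\},$$
and they show that this is enough for posted-price mechanisms. In those mechanisms, buyers take turns and choose among the items that remain. A late buyer is never compared with what she could have bought earlier, and priced items may go unsold.

This paper asks whether the same relaxation also removes the second obstacle. A *$(c,d)$-equilibrium* consists of item prices and a partition of all the items, such that every buyer's bundle satisfies the inequality above with $T$ ranging over the whole market. There are no lotteries, bundle prices or personalized prices. The case $c=d=1$ is a Walrasian equilibrium.

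**Submodular Buyers.** Earlier relaxations of Walrasian equilibrium yield $(c,d)$-equilibria when $c+d\le1$ (see Section 2). A single buyer can do much better. Her threshold with polynomially many value queries is the curve
$$\hat d(c):=\frac{c}{\ln\frac1{1-c}}$$
[Fel21, JYY+21, BF22], which passes through $(1-1/e,\,1-1/e)$. Our main result is that clearing the market has exactly the same threshold.

**Theorem 1.1.** *Fix $c,d\in(0,1)$, and consider markets with $n$ monotone submodular buyers and $m$ items.*

1. *If $d\le\hat d(c)$, every market has a $(c,d)$-equilibrium.*
2. *If $d<\hat d(c)$, a randomized algorithm with value queries finds one in time $\mathrm{poly}(n,m)$, with probability at least $1-2^{-m}$.*
3. *If $d>\hat d(c)$, finding one with probability $1/2$ requires $2^{\Omega(m)}$ value queries, even in markets promised to have one.*

For example, every buyer can be given 99% of the utility she could get if prices were $4.7$ times higher. The line $c+d\le1$ needs a factor of $100$. At $c=d=1-1/e$, the equilibrium prices certify that the allocation has a $1-1/e$ fraction of the optimal welfare.

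**Limits on Existence.** Unlimited computation cannot remove the logarithm in $\hat d$. For XOS buyers, it cannot improve either end of the line $c+d=1$ by more than a constant factor.

**Theorem 1.2.** *Let $c,d\in(0,1)$.*

1. *If every monotone submodular market has a $(c,d)$-equilibrium, then $d\le30/\ln\frac1{1-c}$.*
2. *If every XOS market has a $(c,d)$-equilibrium, then $d\le2(1-c)$ and $c<5(1-d)$.*

**Subadditive Buyers.** For subadditive valuations, [CTW20] give an oracle with $c,d\approx1/\sqrt m$ and rule out $c=d=m^{-1/2+\varepsilon}$. We determine the tradeoff up to constant factors, in a range that includes this balanced case. Again, it is the same for a market as for one buyer.

**Theorem 1.3.** *There are absolute constants $a,A>0$ for which the following hold.*

1. *For monotone subadditive buyers, a deterministic polynomial-time algorithm with value queries finds one outcome that is a $(c,d)$-equilibrium for all $c\le a/\log m$ and $d\le a$ with $cd\le a\log m/m$. The same guarantee is achievable for one buyer facing given prices.*
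2. *If $cd\ge A\log m/m$, then solving either problem with probability $1/2$ requires $2^{\Omega(cdm)}$ value queries, even for XOS buyers.*

### 1.1 Roadmap

Section 2 gives two examples, the definitions and a welfare theorem. Section 3 proves Theorem 1.1. Section 4 proves Theorem 1.2, with the submodular part deferred to Appendix A. Section 5 proves Theorem 1.3.

### 1.2 Discussion and Related Work

**Relaxations of Walrasian Equilibrium.** The closest earlier notion is the conditional equilibrium of Fu, Kleinberg and Lavi [FKL12], in which no buyer wants to add items or to return her whole bundle. Related notions include local equilibria [Leh20], endowed equilibria [BDO18] and two-price equilibria [FSW22]. Feldman, Gravin and Lucier keep exact demand but allow bundling and unsold items [FGL13]. Without bundling, that approach loses a polynomial factor in welfare even for submodular buyers [FGL15]. To our knowledge, the $(c,d)$ tradeoff has not been studied for equilibria.

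**Prices and Algorithms.** Roughgarden and Talgam-Cohen [RT15] explain the non-existence of Walrasian equilibria by a gap in complexity between demand and welfare maximization. Theorem 1.1 is a counterpart for approximation. For submodular buyers, the two problems share the threshold $1-1/e$, and equilibria exist at that threshold.

**Techniques.** The potential in Section 3 and the inequality in Lemma 3.1 come from the non-oblivious local search of Filmus and Ward [FW14], which was combined with linear terms in [SVW17]. Prices are read off a local optimum of the welfare in [BDO18]. Our observation is that the marginals of the Filmus–Ward potential serve as prices, so that its inequality becomes a guarantee for each buyer separately. The query lower bounds adapt Mirrokni, Schapira and Vondrák [MSV08], and the grid of items in Section 4 is a standard integrality-gap construction (see [Fei09]). Section 5 uses a greedy rule in the style of [LOS02]. Qiu and Weinberg [QW24] obtain a similar logarithmic saving for welfare maximization.

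**What Remains Open.** The equilibrium of Theorem 1.1 depends on the chosen point $(c,d)$, and we do not know whether one equilibrium can serve the whole curve. We also do not determine the existence threshold for submodular buyers as $d\to1$, or whether subadditive markets have equilibria with constant $c$ and $d$.

## 2 Equilibria in Competitive Sets

We begin with two examples.

**Example One: Rows and Columns.** Four items form a $2\times2$ grid. Buyer 1's value is the largest number of items she holds in one row, and buyer 2's is the largest number he holds in one column. There is no Walrasian equilibrium: welfare is at most $3$, while Lemma 2.2 below would require $4$.

Now price every item at $1/2$, and give three items to buyer 1 and one to buyer 2. Both have utility $1/2$. At the inflated price $2/3$, the best utility is $2/3$. This is therefore a $(3/4,3/4)$-equilibrium. Note that buyer 1 pays for an item that adds nothing to her value, which the definition permits.

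**Example Two: Conditional Equilibria [FKL12].** Let $(S_i)$ be an optimal allocation for XOS buyers. Choose supporting prices $q$, so that $q(S_i)=v_i(S_i)$ and $q(R)\le v_i(R)$ for $R\subseteq S_i$. Moving a set $T$ to buyer $i$ costs the others at most $q(T)$. By optimality, $v_i(T)-q(T)\le v_i(S_i)$. At prices $dq$, buyer $i$ has utility $(1-d)v_i(S_i)$, so this is a $(1-d,d)$-equilibrium.

Throughout, $M$ is a set of $m\ge2$ items. Valuations are monotone with $v(\emptyset)=0$, and $v(j\mid R):=v(R\cup\{j\})-v(R)$. A valuation is *submodular* if $v(j\mid R)$ is nonincreasing in $R$, *XOS* if it is a maximum of nonnegative additive functions, and *subadditive* if $v(S\cup T)\le v(S)+v(T)$. Each class contains the previous one. Value queries, arithmetic operations and uniform random draws have unit cost.

**Definition 2.1.** At prices $p\in\mathbb R_{\ge0}^M$, the *benchmark* of $v$ is $\max_{T\subseteq M}\{v(T)-p(T)/d\}$. A set $S$ is *$(c,d)$-competitive* if $v(S)-p(S)$ is at least $c$ times the benchmark. A *$(c,d)$-equilibrium* is a price vector together with a partition $S_1,\dots,S_n$ of $M$, with empty parts allowed, such that each $S_i$ is $(c,d)$-competitive for $v_i$.

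Benchmarks are nonnegative, so equilibrium utilities are too. Decreasing $c$ or $d$ weakens the definition.

**Lemma 2.2 (Welfare).** *Consider a $(c,d)$-equilibrium. Let $T_1,\dots,T_n$ be random sets with $\sum_i\Pr[j\in T_i]\le d/c$ for every item $j$. Then*
$$\sum_iv_i(S_i)\ge c\sum_i\mathbb E[v_i(T_i)].$$
*In particular, the welfare is at least $\min\{c,d\}$ times the optimum.*

*Proof.* Summing the buyers' inequalities gives
$$\sum_iv_i(S_i)-p(M)\ge c\sum_i\mathbb E[v_i(T_i)]-\frac cd\sum_i\mathbb E[p(T_i)],$$
and the last term subtracts at most $p(M)$. For the second claim, let $T_i$ be buyer $i$'s bundle in an optimal allocation with probability $\min\{1,d/c\}$, and empty otherwise. ∎

Both query lower bounds use the following standard observation.

**Observation 2.3.** *Let $v_0$ be a fixed valuation, and let $v$ be a random valuation with $\Pr[v(S)\ne v_0(S)]\le\rho$ for each fixed $S$. Suppose an algorithm makes at most $Q$ queries to $v$ and outputs $n$ sets. Then $v=v_0$ on all its output sets with probability at least $1-(Q+n)\rho$.*

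*Proof.* Fix the algorithm's coins and run it on $v_0$. If $v$ agrees with $v_0$ on all sets queried or output in this run, the run on $v$ is identical. Apply a union bound. ∎

## 3 Equilibria for Submodular Buyers

### 3.1 Smoothed Bids

Fix $t>0$, and put $c=1-e^{-t}$ and $d=c/t$. These pairs trace the curve $d=\hat d(c)$. Let $\kappa(s)=e^{-t(1-s)}$, so that
$$\kappa'=t\kappa,\qquad\kappa(1)=1,\qquad\int_0^1\kappa=d.$$

Write $S(s)$ for a random subset of $S$ that keeps each item independently with probability $s$. A buyer who holds $S$ *bids* the following amount for item $j$, whether or not $j\in S$:
$$b(j,S):=\int_0^1\kappa(s)\,\mathbb E\big[v\big(j\mid S(s)\setminus\{j\}\big)\big]\,ds.$$
Let $u(S):=v(S)-\sum_{j\in S}b(j,S)$ be her utility if she pays her bids.

**Lemma 3.1.** *For submodular $v$ and all $S,T\subseteq M$,*
$$u(S)\ge c\,v(T)-t\sum_{j\in T}b(j,S)\qquad\text{and}\qquad u(S)\ge(1-d)\,v(S).$$

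*Proof.* Let $f(s)=\mathbb E[v(S(s))]$. Then $f'(s)=\sum_{j\in S}\mathbb E[v(j\mid S(s)\setminus\{j\})]$. Integrating by parts,
$$u(S)=f(1)-\int_0^1\kappa f'=t\int_0^1\kappa f.$$
Submodularity and monotonicity give, for every set $R$,
$$v(R)\ge v(T)-\sum_{j\in T}v(j\mid R\setminus\{j\}).$$
Substitute $R=S(s)$, take expectations and integrate against $t\kappa$. Since $td=c$, this is the first claim.

By submodularity $f'$ is nonincreasing, so $f(s)\ge s\,v(S)$. The second claim follows because $t\int_0^1s\kappa(s)\,ds=1-d$. ∎

The bids are the marginals of the potential
$$\Psi(S):=\int_0^1\kappa(s)\,\frac{\mathbb E[v(S(s))]}{s}\,ds.$$
Indeed, conditioning on whether $j$ is kept gives
$$\Psi(S\cup\{j\})-\Psi(S\setminus\{j\})=b(j,S).\tag{1}$$
We write $b_i,u_i,\Psi_i$ for these quantities under $v_i$.

*Proof of Theorem 1.1(1).* It suffices to consider points on the curve. Take a partition maximizing $\sum_i\Psi_i(S_i)$, and price each item at its owner's bid.

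By (1), moving $j$ from its owner to another buyer $i$ changes the potential by $b_i(j,S_i)-p_j$. Hence $p_j\ge b_i(j,S_i)$ for all $i$ and $j$. Lemma 3.1 now gives, for every $T$,
$$v_i(S_i)-p(S_i)=u_i(S_i)\ge c\,v_i(T)-t\,p(T)=c\big(v_i(T)-p(T)/d\big).\qquad∎$$

### 3.2 Computing an Equilibrium

Local search reaches only an approximate optimum of the potential. This needs care, because an error that is negligible for one buyer may exceed another's entire value. We therefore set aside the items that are worth little to everyone and let one high-value buyer pay for them. The remaining items have prices within a polynomial factor of each other.

Let $w_j=\max_iv_i(\{j\})$. If all $w_j$ are zero, zero prices suffice. Otherwise, scale so that $\max_jw_j=1$. For $\varepsilon\in(0,1)$, put
$$\beta=\frac{e^{-t}}m,\qquad\theta=\frac{\varepsilon(1-d)\beta}{4m},\qquad\Delta=\frac{\theta^2}5.$$

**Algorithm 1: SmoothedBidding.**

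1. Partition $L:=\{j:w_j\ge\theta\}$ arbitrarily into $S_1,\dots,S_n$.
2. For all $i$ and all $j\in L$, compute an estimate $\tilde b_{ij}$ of $b_i(j,S_i)$ to within $\Delta$. If some estimate exceeds the owner's estimate for that item by more than $3\Delta$, move the item to the higher bidder and repeat this step.
3. Price each $j\in L$ at its owner's estimate plus $4\Delta$.
4. Let $i^*$ own an item with $w_j=1$. Give each $j\notin L$ to $i^*$ at price $d\,w_j$.

**Proposition 3.2.** *For fixed $t$, Algorithm 1 can be implemented in time $\mathrm{poly}(n,m,1/\varepsilon)$ so that it returns a $((1-\varepsilon)c,d)$-equilibrium with probability at least $1-2^{-m}$.*

*Proof.* A bid is the mean of a $[0,1]$-valued variable that can be sampled with two value queries. By (1), the total potential lies in $[0,m]$. If the estimates are accurate, each move raises it by more than $\Delta$, so there are at most $m/\Delta$ moves. We abort if there are more. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-2^{-m}$. Assume that they are.

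Let $S_i\subseteq L$ be the bundles before Step 4, and write $u_i=u_i(S_i)$. For $j\in L$ with owner $o$,
$$\max_ib_i(j,S_i)\le p_j\le b_o(j,S_o)+\theta^2.\tag{2}$$

*Benchmarks.* By (2) and Lemma 3.1, $c(v_i(T)-p(T)/d)\le u_i$ for all $T\subseteq L$. An item $j\notin L$ adds at most $w_j=p_j/d$ to any value. So the same bound holds for all $T\subseteq M$, and it remains to show that buyer $i$'s utility is at least $(1-\varepsilon)u_i$.

*Utilities.* The set $S(s)\setminus\{j\}$ is empty with probability at least $(1-s)^{m-1}$. Hence $b_i(j,S)\ge\beta\,v_i(\{j\})$ for every $S$. By (2), the owner of $j\in L$ has
$$v_o(S_o)\ge b_o(j,S_o)\ge\beta w_j-\theta^2\ge\beta w_j/2.$$
Lemma 3.1 then gives
$$\frac\varepsilon2\,u_o\ge\frac{\varepsilon(1-d)\beta w_j}4=m\theta w_j.\tag{3}$$

A buyer with an empty bundle has utility $0=u_i$. Any other buyer pays at most $m\theta^2$ above her bids for $S_i$, and this is at most $\varepsilon u_i/2$ by (3). Buyer $i^*$ pays at most $m\theta$ more in Step 4. This is at most $\varepsilon u_{i^*}/2$, by (3) with $w_j=1$. ∎

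Theorem 1.1(2) follows. Given a target point strictly below the curve, take the point on the curve with the same $d$. Its first coordinate is strictly larger, so a small constant $\varepsilon$ suffices.

### 3.3 A Matching Lower Bound

*Proof of Theorem 1.1(3).* Now let $d>\hat d(c)$ and $t=c/d$, so that $1-e^{-t}<c$. Fix $\delta\le1-d$, the reciprocal of an integer, with
$$1-e^{-t-\delta}<(1-\delta)c.$$
Fix $n\ge1/\delta$ large enough that $k:=\lceil tn\rceil\ge2\ln(1/\delta)/\delta$. Let $r$ be a growing multiple of $1/\delta$. Partition $m=kr$ items uniformly at random into groups $P_1,\dots,P_k$ of size $r$.

*The valuations.* Define
$$\chi(z)=\begin{cases}(1-1/r)^z&0\le z\le\delta r,\\(1-1/r)^{\delta r}\big(1-\frac{z-\delta r}r\big)&\delta r\le z\le r.\end{cases}$$
All $n$ buyers have the valuation $v$ below, which we compare with $v_0$:
$$v(S)=\min\Big\{1-\delta,\ 1-\prod_g\chi(|S\cap P_g|)\Big\},\qquad v_0(S)=\min\big\{1-\delta,\ 1-(1-1/r)^{|S|}\big\}.$$
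On the integers, $\chi$ is nonnegative, nonincreasing and convex. So the marginals of $1-\prod_g\chi$ are nonnegative and nonincreasing, and $v$ is monotone submodular. Also $v(P_g)=1-\delta$, since $\chi(r)\le\delta$.

*An equilibrium exists.* If $k\ge n$, give each buyer at least one group, at zero prices. If $k<n$, give the groups to $k$ different buyers at price $d/r$ per item. Their utilities are $1-\delta-d\ge0$, and all benchmarks are zero because $v(T)\le|T|/r$.

*The groups are hidden.* Bernoulli's inequality gives $\chi(z)\le(1-1/r)^z$, so $v\ge v_0$. If $|S|\ge r\ln(1/\delta)$, both equal $1-\delta$. For a smaller set, they agree unless some $|S\cap P_g|$ exceeds $\delta r$. Each such intersection has mean at most $\delta r/2$. By Hoeffding's inequality for sampling without replacement,
$$\Pr[v(S)\ne v_0(S)]\le ke^{-\delta^2r/2}=2^{-\Omega(m)}.$$

*Every equilibrium reveals them.* Apply Lemma 2.2 with each $T_i$ a uniformly random group, which is allowed since $n/k\le d/c$. It shows that the average of $v(S_i)$ in an equilibrium is at least $(1-\delta)c$. By concavity, the average of $v_0(S_i)$ in any partition is at most
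$$1-(1-1/r)^{kr/n}\le1-e^{-t-\delta}+o(1).$$
For large $r$, every equilibrium therefore contains a bundle on which $v\ne v_0$. Observation 2.3 completes the proof. ∎

## 4 Markets without Equilibria

This section proves Theorem 1.2(2). We use the elementary inequality
$$1-e^{-\mu}\le\frac\mu{1+\mu/2}\qquad(\mu\ge0).\tag{4}$$

A *grid market* has item set $[k]^n$. Buyer $i$'s *slices* are the $k$ sets $\{\omega:\omega_i=g\}$ for $g\in[k]$. Let $x_{ig}(S)$ be the fraction of her $g$th slice that lies in $S$.

**Proposition 4.1.** *If $d>2(1-c)$, some XOS market has no $(c,d)$-equilibrium.*

*Proof.* Let $\mu=d/c$. Take a grid market with $k$ large, $n=\lfloor\mu k\rfloor$ and $v_i(S)=\max_gx_{ig}(S)$. Lemma 2.2, applied to random slices, shows that the average value in an equilibrium is at least $c$.

In any allocation, each buyer's value comes from one of her slices. Any choice of one slice per buyer covers a $1-(1-1/k)^n$ fraction of the grid. By (4), the average value is therefore at most
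$$\frac kn\big(1-(1-1/k)^n\big)\le\frac1{1+\mu/2}+o(1)=\frac c{c+d/2}+o(1).$$
This is less than $c$ for large $k$. ∎

The other end of the line has a different obstruction. Many small buyers must each keep a little surplus, and a large buyer's benchmark adds all of these surpluses together.

**Proposition 4.2.** *If $c,d\in(0,1)$ and $c\ge5(1-d)$, some XOS market has no $(c,d)$-equilibrium.*

*Proof.* Note that $d>4/5$. There are two blocks $B_1,B_2$ of $k$ items each. Each block has $k-1$ *residents*, who have value $1$ for any set meeting their own block and $0$ otherwise. One *trader* has value $d\cdot\max_g|S\cap B_g|$. Suppose there is an equilibrium, and let $s$ be the largest number of items the trader holds in one block.

*The trader's utility is at most $d$.* This is clear if $s\le1$. If $s\ge2$, some resident of that block has value zero, and hence benchmark zero. So every item in the block costs at least $d$. The trader then has utility zero, and any item she holds in the other block must be free.

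*Some item costs at most $1/2$.* Otherwise each resident holds at most one item, and only from his own block. The trader then holds an item of each block. The previous paragraph rules out $s\ge2$. If $s=1$, she pays more than $1$ for value $d$, which is also impossible.

*The trader's benchmark is large.* Consider a block containing an item of price at most $1/2$. Each of its residents has benchmark at least $\gamma:=1-\frac1{2d}>0$. So each holds an item of the block with price at most $1-c\gamma$. These $k-1$ items give the trader a benchmark of at least
$$(k-1)\Big(d-\frac{1-c\gamma}d\Big)=\frac{k-1}d\big(c\gamma-(1-d^2)\big).$$
For $4/5<d<1$ we have $5\gamma>1+d$, so $c\gamma>1-d^2$. The benchmark grows linearly in $k$, while her utility is at most $d$. This is a contradiction for large $k$. ∎

## 5 Value Queries beyond Submodular

We now prove Theorem 1.3. For the algorithms, add worthless items until $m\ge16$ is a power of two. Deleting them afterwards cannot lower a utility or raise a benchmark. Let $\ell$ be the power of two with $\frac12\log_2m<\ell\le\log_2m$, and put $s_h=\max\{1,\ell/2^h\}$.

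Both algorithms use one fixed family $\mathcal Q$ of sets. For each dyadic interval $I\subseteq[m]$ and each $0\le h\le\log_2m$, cut $I$ into $\min\{|I|,s_h4^h\}$ equal parts. Put every union of at most $s_h$ of these parts into $\mathcal Q$.

A pair $(I,h)$ contributes at most $m+1$ sets if $s_h=1$, and otherwise at most $(e4^h)^{\ell/2^h}\le4^\ell\le m^2$. So $\mathcal Q$ has polynomial size. It contains all dyadic intervals, including the singletons. It also has the following covering property:

> Every $Z\subseteq I$ with $|Z|\le s_h$ lies in a member of $\mathcal Q$ of size at most $\max\{s_h,|I|/4^h\}$.

**Lemma 5.1.** *Let $v$ be subadditive, and let $V\ge0$. Suppose the prices $p$ satisfy*
$$v(Z)\le\max\Big\{2V,\ 4|S|\max_{j\in Z}p_j\Big\}\quad\text{whenever }\emptyset\ne Z\subseteq S\in\mathcal Q.\tag{5}$$
*Then for every $T\subseteq M$ and every power of two $B\in[\ell,m/\ell]$,*
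$$v(T)\le\frac{16m}B\,V+\frac{8B}\ell\,p(T).$$

*Proof.* By (5), an item with $p_j\ge V$ has value at most $4p_j$. Subadditivity lets us remove these items, so assume that $V>0$ and all prices in $T$ are below $V$. We cut $T$ into pieces of value at most $4V$ and count them.

Put $\pi=V/B$. Let $T_0$ contain the items of $T$ with price at most $\pi$. For $1\le h\le\log_2B$, let $T_h$ contain those with price in $(2^{h-1}\pi,2^h\pi]$.

Cut $T_0$ along the dyadic intervals of length $B$. This gives at most $m/B$ pieces, each of value at most $4V$ by (5).

For $h\ge1$, cut $T_h$ along the dyadic intervals of length $\min\{m,2^hB\}$. Cut each resulting set into as few pieces of size at most $s_h$ as possible. Since $s_h\le B/2^h$, each piece lies in a member of $\mathcal Q$ of size at most $B/2^h$. By (5), its value is at most $4V$. The number of these pieces is at most
$$\frac m{2^hB}+1+\frac{|T_h|}{s_h}\le\frac m{2^hB}+1+\frac{2p(T_h)}{\pi\ell}.$$

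In total there are at most
$$\frac{2m}B+2\ell+\frac{2B\,p(T)}{V\ell}$$
pieces. Multiply by $4V$ and use $\ell\le m/B$. ∎

Consequently, if (5) holds, any bundle of utility at least $V/2$ is $\big(\frac B{32m},\frac\ell{8B}\big)$-competitive for all these values of $B$ at once. This covers every pair with
$$c\le\frac1{64\ell},\qquad d\le\frac18,\qquad cd\le\frac\ell{512m}:$$
take $B$ to be the least power of two that is at least $\max\{\ell,32cm\}$.

**Algorithm 2: DoubleOrPass.** Start with $L=M$ and $V_i=0$ for all $i$. Call a pair $(i,S)$ with $S\in\mathcal Q$ *eligible* if $v_i(S\cap L)>2V_i$. While an eligible pair exists:

1. Choose one maximizing $v_i(S\cap L)/|S\cap L|$.
2. Set $V_i\leftarrow v_i(S\cap L)$.
3. Add $S\cap L$ to buyer $i$'s bundle at price $V_i/(4|S\cap L|)$ per item, and remove these items from $L$.

Give any remaining items to an arbitrary buyer for free.

*Proof of Theorem 1.3(1).* Algorithm 2 sells an item in every iteration, so it runs in polynomial time. Let $V_i$ denote its final value. It more than doubles with each purchase, so buyer $i$ pays at most $V_i/2$ in total. Her value is at least $V_i$, and her utility is at least $V_i/2$.

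To check (5), let $Z\subseteq S\in\mathcal Q$ have $v_i(Z)>2V_i$. The pair $(i,S)$ is eligible as long as $Z\subseteq L$, so some item of $Z$ is sold in the loop. For the first such item $j$, the greedy choice gives $4p_j\ge v_i(Z)/|S|$. This proves (5) with $V=V_i$, and hence the equilibrium claim.

For one buyer facing given prices, examine the empty set and the sets $\{j\in S:p_j\le\pi\}$, for all $S\in\mathcal Q$ and all item prices $\pi$. Return one of highest utility, and call this utility $V$. For $\emptyset\ne Z\subseteq S$, taking $\pi=\max_{j\in Z}p_j$ gives $v(Z)\le V+|S|\pi$. This again implies (5). ∎

*Proof of Theorem 1.3(2).* Put $k=\lfloor dm/24\rfloor$ and $\lambda=ck/4$. For large $A$ we have $\lambda\ge cdm/192$. Choose $G=\lfloor m/k\rfloor\ge12/d$ disjoint groups $P_g$ of size $k$ uniformly at random. Define the XOS valuations
$$v_0(S)=\max\Big\{\min\{|S|,\lambda\},\ \frac{6k|S|}m\Big\},\qquad v(S)=\max\Big\{v_0(S),\ \max_g|S\cap P_g|\Big\}.$$
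They agree when $|S|\le\lambda$. For larger $S$, the number $v_0(S)$ is at least $\lambda$ and at least six times the mean of $|S\cap P_g|$. The Chernoff bound, which also holds without replacement, gives
$$\Pr[v(S)\ne v_0(S)]\le m2^{-\lambda}.$$

*One buyer.* Price every item at $d/2$. The benchmark of $v$ is at least $k/2$, so a competitive set has utility at least $2\lambda$. Under $v_0$, every set has utility at most $\lambda$.

*A market.* Take $n=\lceil9/c\rceil$ buyers with valuation $v$. Since $n/G\le d/c$, Lemma 2.2 applied to random groups requires welfare at least $cnk=4n\lambda$. Under $v_0$, every partition has welfare at most $n\lambda+6k<4n\lambda$.

In both problems, a correct output contains a set on which $v\ne v_0$. By Observation 2.3, at least $2^\lambda/(2m)-n$ queries are needed. Since $n\le10m$, this is $2^{\Omega(cdm)}$ when $A$ is large. ∎

## A Proof of Theorem 1.2(1)

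Let $\tau=\lceil1/d\rceil\le2/d$. Take a grid market with $n$ large, $k=\tau n$, and
$$v_i(S)=1-\prod_g\big(1-x_{ig}(S)\big).$$
This is the probability that $S$ meets a set formed by drawing one item independently from each of buyer $i$'s slices. It is therefore monotone submodular.

Suppose there is a $(c,d)$-equilibrium, and write $x_{ig}=x_{ig}(S_i)$. Every slice has value $1$, and $n/k\le d/c$. By Lemma 2.2, the average value is at least $c$. We show that it is at most $1-2^{-21\tau}$.

**Light Buyers.** Call buyer $i$ *light* if $\sum_gx_{ig}\le2\tau$. Since $\sum_{i,g}x_{ig}=k=\tau n$, at least $n/2$ buyers are light. Let $H=\lceil\log_2(40\tau)\rceil$.

**Claim A.1.** *For large $n$ and each $\delta\in\{2^{-1},\dots,2^{-H}\}$, at most $5\delta k$ pairs $(i,g)$ have $i$ light and $x_{ig}\ge1-\delta$.*

*Proof.* For light $i$, let $E_i$ be the union of these slices, and let $q_i$ be its density in the grid. There are at most $4\tau$ such slices, so $q_i\le4/n$. Put $\mu=\sum_iq_i$ and $\nu=\mu/(1-4/n)$. The number of pairs is $\mu k$, and we may assume $\mu>0$.

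The sets $E_i$ depend on different coordinates, so they are independent under the uniform measure. Buyer $i$ owns at least a $1-\delta$ fraction of $E_i$, and bundles are disjoint. Using $1-q\ge e^{-q/(1-q)}$ and (4),
$$(1-\delta)\mu\le1-\prod_i(1-q_i)\le1-e^{-\nu}\le\frac\nu{1+\nu/2}.$$
Rearranging,
$$\mu\le\nu\le\frac2{(1-\delta)(1-4/n)}-2.$$
As $n$ grows, the right side tends to $2\delta/(1-\delta)\le4\delta$. There are only $H$ values of $\delta$, and $H$ does not depend on $n$. ∎

**Bounding the Average Value.** By the claim with $\delta=2^{-H}$, at most $n/8$ light buyers have a slice with $x_{ig}\ge1-2^{-H}$. Let $N$ be the set of remaining light buyers, so $|N|\ge3n/8$. For $0\le x<1-2^{-H}$,
$$\log_2\frac1{1-x}\le2x+\#\{h\in[H]:x\ge1-2^{-h}\}.$$
Summing over the slices of buyers in $N$ and applying the claim,
$$\sum_{i\in N}\log_2\frac1{1-v_i(S_i)}\le2k+\sum_{h=1}^H5\cdot2^{-h}k\le7\tau n.$$
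The average term on the left is less than $19\tau$. By Jensen's inequality,
$$(1-c)\,n\ge\sum_{i\in N}\big(1-v_i(S_i)\big)\ge\frac{3n}8\,2^{-19\tau}\ge n\,2^{-21\tau}.$$
Thus $1-c\ge2^{-42/d}\ge e^{-30/d}$, which gives $d\le30/\ln\frac1{1-c}$. ∎
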